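# Information-Constrained Transport for Sampled Nurse Assignment in Large Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic nurse assignment is solved on a finite sample of scenarios. We ask which problem the solver is then really solving. Consider $n$ nurses of finitely many skill levels, each with a fixed number of patients, and $S$ independent scenarios. Care requirements have bounded second moments and are independent across patients given a finite-valued ward state. We prove that, as $n$ and $S$ grow at any relative rate, the sampled optimum approaches the optimum of a deterministic surrogate, and the sampled assignment becomes optimal for that surrogate. The surrogate gives each nurse's patients the most favorable dependence that places at most $(b-1)(\log n)/S$ nats of conditional total correlation on every $b$ of them. For finitely many patient classes with exponential moments, we find the exact coefficient of the $\sqrt{(\log n)/S}$ bias when $S/\log n\to\infty$. Two examples follow. In the first, sampling selects an asymptotically worst assignment although $S\to\infty$. In the second, a longer shift reduces the relative bias for direct care, but does not remove it for indirect care.

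**Keywords:** nurse assignment, stochastic programming, sample average approximation, optimal transport, hypergraph matching

## 1 Introduction

A hospital unit must divide its patients among its nurses before anyone knows how much care each patient will need. Punnakitikashem, Rosenberger, and Behan [16] modeled this decision as a two-stage stochastic integer program, called SPA. They capped the number of patients per nurse and observed that the recourse separates by nurse as well as by scenario. They chose the number of scenarios by experiment, optimizing over 100, 200, and 500 of them and evaluating the results on 3000.

The separation by nurse has a statistical side effect. A solver that groups patients can look for those whose sampled peaks happen to fall in different scenarios. Such patients appear to offset one another even when they are independent, and a larger unit offers more such coincidences. Some groupings gain more from this than others, so the effect changes the decision as well as the reported value. In this paper, we determine the effect exactly for large units.

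The rest of Section 1 reviews earlier work and lists our results. Section 2 defines the sampled model and the surrogate, and Section 3 states the theorems that connect them. Section 4 works out two examples, and Section 5 discusses limitations and open questions. The longer proofs are in the appendix.

### 1.1 *Overview of Related Work*

#### 1.1.1 *Sample Average Approximation*

The sampled optimum of a stochastic program is optimistic on average, as shown by Mak, Morton, and Wood [14]. Shapiro [19] derived its limiting distribution when the problem is fixed and the sample grows. Kleywegt, Shapiro, and Homem-de-Mello [12] bounded the required sample size by the logarithm of the number of feasible solutions. For independent patients with light-tailed care, their argument shows that $O(\varepsilon^{-2}\log n)$ scenarios suffice for an error of $\varepsilon$ per nurse. Russo and Zou [18] bounded selection bias by mutual information, and our Lemma 7 uses their idea. Gupta and Rusmevichientong [6] studied linear programs that grow while the data per parameter remain scarce. None of these results identifies the value or the solution of a sampled assignment problem that grows with its sample.

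#### 1.1.2 *Transport with Limited Information*

Cuturi [4] introduced a mutual information constraint into optimal transport for computational purposes. Bai, Wu, and Özgür [2] studied this constrained problem and its links to concentration of measure. Both works treat two marginals and one constraint. Our surrogate has several marginals and a constraint for every subset of them.

#### 1.1.3 *Random Matching*

Aldous [1] determined the limiting cost of the assignment problem with independent entries. Here, caseloads that share patients have dependent costs. Wee et al. [21] studied the recovery of matchings planted among high-dimensional points, whereas our model has no planted solution.

Subset constraints appear in the multivariate covering lemma [5], which finds one tuple with a prescribed joint behavior. They also appear in the nonhierarchical random energy model of Bolthausen and Kistler [3]. We need disjoint tuples that cover almost every patient. This leads to the count $b-1$ for a subset of size $b$, as in Ruciński's work on tiling random graphs [17]. Our construction combines the second-moment method of covering lemmas with Kahn's theorem on fractional matchings [10].

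### 1.2 *Contribution*

All results keep the caseload size and the number of skill levels fixed. They assume that patients are independent given a finite-valued ward state.

- *Limit Problem.* Under bounded second moments, we identify the problem that sampled SPA solves as $n,S\to\infty$. Every patient may have a different distribution, and the ratio $(\log n)/S$ is unrestricted.
- *Exact Bias.* For finitely many patient classes with exponential moments, we obtain the leading coefficient of the bias as $n\to\infty$ and $S/\log n\to\infty$. It depends only on the interactions among a nurse's patients.
- *Wrong Decisions.* We give instances in which the sampled solution approaches the worst assignment. They show that the order $\varepsilon^{-2}\log n$ cannot be improved for this method.
- *Direct and Indirect Care.* For fully loaded nurses with independent, identically distributed care over $T$ periods, the relative bias coefficient scales as $T^{-1/2}$ if all care is direct. It has a positive limit if all care is indirect.

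To our knowledge, the limit problem and the exact coefficient are new. They replace the one-sided bounds of [12, 18] with matching upper and lower bounds.

## 2 Model Description

### 2.1 *Model Assumptions*

A unit has $n$ nurses and a shift of $T$ periods. The ratio constraints of [16] limit each nurse to $c$ patients, where $c\ge2$. Adding patients who need no care turns this limit into an equality.

**Assumption A1.** There are $cn$ patients, and each nurse receives exactly $c$. Each nurse has a skill level $\ell$ from a fixed finite set. Each patient has a set of permitted skill levels, and a feasible assignment exists.

The nonnegative vector $x_p$ lists the direct and indirect care of patient $p$, for each period and each skill level. We write $|x|$ for the $\ell_1$ norm. Patients may be linked through a ward state, such as whether the shift is quiet or busy.

**Assumption A2.** In each scenario, a ward state $u$ is drawn from a fixed distribution on a finite set. Given $u$, the vectors $x_p$ are independent. The $S$ scenarios are independent and identically distributed.

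By the *law* of a patient we mean the family of conditional distributions of $x_p$ given $u$. Entries within one $x_p$ may be arbitrarily dependent. In particular, indirect care may be a multiple of direct care, as it is in [16].

**Assumption A3.** There is a fixed $M$ such that $\mathbb E[|x_p|^2\mid u]\le M$ for all $p$ and $u$.

Our finer result needs a stronger assumption, which gamma-distributed patient classes satisfy.

**Assumption A4.** The patients' laws come from a fixed finite list. For each of them, $|x_p|$ has a finite moment generating function near zero.

Only $n$, $S$, and the composition of the unit vary in our limits. Logarithms are natural.

### 2.2 *Sampled Model for Nurse Assignment*

Suppose the total care of a nurse of level $\ell$ is $x$, with direct part $d_t$ and indirect part $e_t$ in period $t$ at that level. Direct care is done at once, while indirect care may wait until any later period. The recourse value of [16] is

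$$Q_\ell(x)=\min\Big\{\sum_{\tau=1}^T f_{\ell\tau}\Big(d_\tau+\sum_{t\le\tau}E_{t\tau}\Big)\;:\;\sum_{\tau\ge t}E_{t\tau}=e_t\ \ \forall t,\quad E\ge0\Big\}.\tag{1}$$

Each penalty $f_{\ell\tau}$ is nondecreasing, convex, piecewise linear, and zero at zero. Let $\alpha$ be the largest slope. A schedule for $x$ becomes a schedule for $x'$ by rescaling each row of $E$, or by doing the care at once if that row is zero. Hence

$$0\le Q_\ell(x)\le\alpha|x|,\qquad |Q_\ell(x)-Q_\ell(x')|\le\alpha|x-x'|.\tag{2}$$

A *caseload* $G=(\ell;p_1,\dots,p_c)$ consists of a skill level and $c$ distinct patients who permit it. An assignment $X$ consists of one caseload per nurse. With superscripts for scenarios, put

$$\hat q(G)=\frac1S\sum_{s=1}^S Q_\ell\big(x^s_{p_1}+\dots+x^s_{p_c}\big),\qquad \hat Z(X)=\frac1n\sum_{G\in X}\hat q(G).$$

Sampled SPA finds an assignment $\hat X$ that attains $\hat Z^*=\min_X\hat Z(X)$.

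### 2.3 *Surrogate Model*

Fix a caseload $G$, and write $[c]=\{1,\dots,c\}$. Let $\nu$ be the true joint distribution of the ward state and its patients' care vectors $(u,x_1,\dots,x_c)$. Let $q=Q_\ell(x_1+\dots+x_c)$. For a distribution $\pi$ on the same space and $B\subseteq[c]$, let $\pi_B$ be its marginal on $(u,x_B)$. With $D$ denoting relative entropy, define for $\beta\ge0$

$$z_\beta(G)=\inf\Big\{\mathbb E_\pi q\;:\;D(\pi_B\|\nu_B)\le(|B|-1)\beta\quad\forall\,\emptyset\ne B\subseteq[c]\Big\}.\tag{3}$$

The constraints with $|B|=1$ force the ward state and each patient to keep their true laws. Given these, $D(\pi_B\|\nu_B)$ is the total correlation of the patients in $B$, conditional on $u$. Thus (3) is a convex transport problem that limits dependence on every subset. The surrogate assignment problem is

$$Z^*_\beta=\min_X Z_\beta(X),\qquad Z_\beta(X)=\frac1n\sum_{G\in X}z_\beta(G).$$

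It involves no sampling. At $\beta=0$ only $\pi=\nu$ is feasible, so $Z_0(X)$ is the true expected penalty per nurse.

## 3 Asymptotic Analysis

From now on,

$$\beta=\frac{\log n}{S}.$$

### 3.1 *Limit Problem*

A patient has about $n^{b-1}$ choices of $b-1$ companions. A given choice displays the dependence $\pi_B$ in the sample with probability about $e^{-SD(\pi_B\|\nu_B)}$. Comparing the two quantities suggests (3). The first theorem shows that these constraints are the only obstacle, even though all nurses draw on the same patients.

**Theorem 1.** *Suppose A1–A3 hold. For every $\varepsilon>0$ there is an $n_0$ such that every instance with $n\ge n_0$ and $S\ge n_0$ satisfies*

$$\mathbb E\,|\hat Z^*-Z_\beta^*|\le\varepsilon,\tag{4}$$

*and every assignment $X$ computed from the sample satisfies*

$$\mathbb E\,[Z_\beta(X)-Z^*_\beta]\le\mathbb E\,[\hat Z(X)-\hat Z^*]+\varepsilon.\tag{5}$$

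Inequality (5) applies to $\hat X$, and also to a solver stopped by a time limit. An assignment that is nearly optimal for the sample is nearly optimal for the surrogate.

### 3.2 *Exact Bias*

For $A\subseteq[c]$, define the Hoeffding components [8] of the penalty, conditional on the ward state, by

$$q_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E_\nu[\,q-z_0(G)\mid u,x_B\,],\qquad \sigma_A^2=\mathbb E_\nu q_A^2 .$$

These components have mean zero, are orthogonal, and sum to $q-z_0(G)$. Moreover, $\mathbb E_\nu[q_A\mid u,x_B]=0$ unless $A\subseteq B$. Using one variable $y_A$ for each $A$ with $|A|\ge2$, let

$$\kappa(G)=\max\Big\{\sum_{|A|\ge2}\sigma_A\sqrt{2y_A}\;:\;y\ge0,\quad\sum_{A\subseteq B}y_A\le|B|-1\quad\forall\,\emptyset\neq B\subseteq[c]\Big\}.\tag{6}$$

**Theorem 2.** *Suppose A1, A2, and A4 hold, and let $n\to\infty$ and $\beta\to0$. Then*

$$z_\beta(G)=z_0(G)-\kappa(G)\sqrt\beta+o(\sqrt\beta),\tag{7}$$

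*and (4) and (5) hold with $o(\sqrt\beta)$ in place of $\varepsilon$. In particular,*

$$\mathbb E\hat Z^*=\min_X\frac1n\sum_{G\in X}\Big(z_0(G)-\kappa(G)\sqrt{\frac{\log n}{S}}\Big)+o\Big(\sqrt{\frac{\log n}{S}}\Big).$$

The theorem places no upper bound on $S$. Sampling gives each caseload a discount, and only the interaction terms contribute to that discount.

### 3.3 *Identical Patients*

Let $\sigma^2=\sum_{|A|\ge2}\sigma_A^2$. The formulas simplify when the patients are statistically alike.

**Proposition 3.** *Suppose A1–A3 hold, there is one skill level, and all patients have the same law. Then:*

*(a) The constraints with $1<|B|<c$ may be dropped from (3).*

*(b) $\kappa=\sigma\sqrt{2(c-1)}$.*

*(c) For all $n$ and $S$, $\;\mathbb E\hat Z^*\ge z_{\log(cn)/S}$.*

In general the intermediate constraints are needed. If only two patients of a caseload have random care, then (6) gives $\kappa=\sigma\sqrt2$, whatever the value of $c$. Counting whole caseloads would overstate this coefficient by the factor $\sqrt{c-1}$.

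## 4 Analytical Study

Both examples have one skill level and no ward state. The penalty is the excess workload $(y-m)^+$, where $y$ is the workload in a period of length $m$.

### 4.1 *Steady and Volatile Patients*

Take $c=2$, one period of $m=60$ minutes, an even $n$, and a number $a\in(20,22.5)$. There are $n$ *steady* patients who need $a$ minutes. There are $n$ *volatile* patients who need $0$ or $2a$ minutes with equal probability.

Let $\rho(X)$ be the fraction of nurses with one patient of each kind. A steady pair has no excess workload. A mixed pair has expected excess $(3a-60)/2$ under every coupling. If two volatile patients both need care with probability $\theta$, their expected excess is $(4a-60)\theta$. Their mutual information is $\log2-H(2\theta)$, where $H$ is the binary entropy. Therefore

$$Z_\beta(X)=\rho(X)\,\frac{3a-60}{2}+(1-\rho(X))\,\frac{(4a-60)\theta_\beta}{2},\tag{8}$$

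where $\theta_\beta$ is the least $\theta\in[0,1/4]$ with $\log2-H(2\theta)\le\beta$.

Since $\theta_0=1/4$, the best assignments have $\rho=1$ and the worst have $\rho=0$. Their true costs differ by $\Delta=22.5-a$. Put

$$\theta^*=\frac{3a-60}{4a-60},\qquad\beta^*=\log2-H(2\theta^*).$$

**Proposition 4.** *Let $n,S\to\infty$. If $\limsup\beta<\beta^*$, then $\mathbb E\rho(\hat X)\to1$. If $\liminf\beta>\beta^*$, then $\mathbb E\rho(\hat X)\to0$.*

*Proof.* The function (8) is affine in $\rho$, with slope $(4a-60)(\theta^*-\theta_\beta)/2$. The slope is eventually negative in the first case and positive in the second, and it stays away from zero. Both $\rho=0$ and $\rho=1$ are attainable, so the claim follows from (5). □

Table 1 gives the limits for $a=21$, where $1/\beta^*\approx7.64$. In the first three rows every patient's distribution is learned in the limit. Nevertheless, the selected assignment has twice the optimal excess workload and is worse than a random assignment, whose limiting cost is 2.25.

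| $S/\log n$ | Reported optimum | True cost of $\hat X$ | True optimum |
|---|---|---|---|
| 1 | 0.00 | 3.00 | 1.50 |
| 2 | 0.29 | 3.00 | 1.50 |
| 5 | 1.17 | 3.00 | 1.50 |
| 10 | 1.50 | 1.50 | 1.50 |

Table 1: *Limiting excess minutes per nurse for $a=21$, computed from (8)*

As $\Delta\to0$, we have $1/2-2\theta^*\sim2\Delta/15$ and hence $\beta^*\sim8\Delta^2/225$. Avoiding a loss of $\Delta$ per nurse thus requires order $\Delta^{-2}\log n$ scenarios.

### 4.2 *Direct and Indirect Care*

When all patients have the same law, Theorem 2 says that the relative bias is $(\kappa/z_0+o(1))\sqrt{(\log n)/S}$. The coefficient $\kappa/z_0$ depends strongly on whether care can wait.

**Proposition 5.** *Suppose the care amounts of all patients in all periods are independent copies of one nonconstant variable. Suppose this variable has mean $m/c$ and a finite moment generating function near zero.*

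*(a) If all care is direct, then $\kappa/z_0$ is $T^{-1/2}$ times its value for one period.*

*(b) If all care is indirect, then $\kappa/z_0$ converges to a positive limit as $T\to\infty$.*

With direct care, each period acts as a separate observation. With indirect care, the backlog ties the periods together. A scenario then supplies no more relative precision, up to a constant, however long the shift is.

## 5 Conclusions and Future Research

Under A1–A3, sampled nurse assignment in a large unit optimizes over favorable dependence among patients, with an information budget set by $(\log n)/S$. Under A4, we also determined the leading coefficient of the resulting bias.

The effect comes from pairing the patients' samples by scenario number. Without a ward state, one can instead evaluate each caseload on the product of its patients' empirical distributions, as in product-form estimation [13]. By (2), the resulting objective is within $(\alpha/n)\sum_pW_1(\hat\mu_p,\mu_p)$ of $Z_0(X)$ for every $X$ at once. Here $W_1$ is the Wasserstein distance, and $\hat\mu_p$ and $\mu_p$ are the empirical and true laws. This bound has no factor $\log n$, but each caseload now has $S^c$ scenarios.

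Our theorems are asymptotic, and we give no numerical value for $n_0$. They do not predict the errors for the units of two to four nurses tested in [16]. Rates of convergence remain open, as does the case of a few nurses with growing caseloads.

## Appendix

We prove Theorems 1 and 2, and then Propositions 3 and 5. We use standard facts about relative entropy [15]. It is convex, it does not increase under a Markov kernel, and it is superadditive when its second argument is a product measure. It also satisfies

$$\mathbb E_\pi g\le D(\pi\|\nu)+\log\mathbb E_\nu e^g.\tag{9}$$

The following is the fractional form of the Frankl–Rödl–Pippenger theorem; see [11] for background.

**Theorem 6 (Kahn [10]).** *For every $c$ and $\varepsilon>0$ there is a $\gamma>0$ with the following property. Suppose the edges of a finite $c$-uniform hypergraph have nonnegative weights. Suppose the total weight through each vertex is at most $1$, and the total weight through each pair of distinct vertices is at most $\gamma$. Then some matching has size at least $1-\varepsilon$ times the sum of all weights.*

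The *type* of a caseload is its skill level, together with the ordered list of its patients' laws and permitted levels. Caseloads of one type share $\nu$, $q$, and $z_\beta$.

The *array* $Y_G=(u^s,x^s_{p_1},\dots,x^s_{p_c})_{s\le S}$ has distribution $\nu^{\otimes S}$ and determines $\hat q(G)$. For a distribution $\Lambda$ on arrays, $\Lambda_B$ denotes its marginal on the ward states and the positions in $B$.

**Lemma 7.** *Let $\mathcal F$ be a sample-dependent family of caseloads of one type, no two of which share a patient. Suppose $\mathbb E|\mathcal F|=wn>0$. Then there is a distribution $\pi$ such that*

$$\mathbb E\sum_{G\in\mathcal F}\hat q(G)=wn\,\mathbb E_\pi q,\qquad D(\pi_B\|\nu_B)\le(|B|-1)\beta+\frac{\log(c^c/w)}{S}\quad\forall B\ne\emptyset.$$

*Proof.* Define a distribution on arrays by

$$\Lambda(C)=\frac{1}{wn}\,\mathbb E\,\#\{G\in\mathcal F:Y_G\in C\}.$$

Let $\pi$ be the average of its $S$ single-scenario marginals. The first identity follows from the definition of $\hat q$.

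Fix $B\ne\emptyset$. Distinct members of $\mathcal F$ have distinct tuples of patients in the positions $B$. At most $(cn)^{|B|}$ tuples are possible, and the array of each has distribution $\nu_B^{\otimes S}$. Hence

$$\Lambda_B\le c^{|B|}\,n^{|B|-1}\,w^{-1}\,\nu_B^{\otimes S}.$$

Convexity and superadditivity now give

$$S\,D(\pi_B\|\nu_B)\le D(\Lambda_B\|\nu_B^{\otimes S})\le(|B|-1)\log n+\log(c^c/w).\qquad\square$$

For the converse, let $V_1,\dots,V_c$ be disjoint sets of $k$ patients each, with a common law within each set. A *transversal* takes one patient from each set, and its array has distribution $\nu^{\otimes S}$. Let $\Lambda$ have density $L$ with respect to $\nu^{\otimes S}$, and let $L_B$ be the density of $\Lambda_B$.

**Lemma 8.** *For every $\varepsilon\in(0,1)$ there is a $\delta=\delta(c,\varepsilon)>0$ with the following property. Suppose $L_{\{j\}}=1$ for every $j$. Suppose a set $\Gamma$ of arrays satisfies $\Lambda(\Gamma)\ge1-\delta$ and*

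$$L_B\le\delta k^{|B|-1}\quad\text{on }\Gamma\text{ whenever }|B|\ge2.$$

*Then the expected maximum number of disjoint transversals with arrays in $\Gamma$ is at least $(1-4\varepsilon)k$.*

*Proof.* Give each transversal $G$ the weight

$$\phi_G=k^{1-c}L(Y_G)\,\mathbf 1\{Y_G\in\Gamma\}.$$

The expected total weight is $k\Lambda(\Gamma)\ge(1-\delta)k$.

Suppose $G$ and $G'$ agree exactly in the positions $B\ne\emptyset$. Conditional independence gives $\mathbb E[L(Y_{G'})\mid Y_G]=L_B(Y_G)$. There are at most $k^{2c-|B|}$ such ordered pairs. Summing over them,

$$\sum\mathbb E[\phi_G\phi_{G'}]\le k^{2-|B|}\,\mathbb E_\Lambda[L_B\mathbf 1_\Gamma]\le\begin{cases}k&|B|=1,\\ \delta k&|B|\ge2.\end{cases}$$

Let $\phi(p)$ be the total weight through patient $p$, and let $\phi(p,p')$ be the total weight through both $p$ and $p'$. Summing the last bound over the sets $B$ that contain $j$ gives $\mathbb E\sum_{p\in V_j}\phi(p)^2\le k+2^c\delta k$. Together with the bound on the total weight, this yields

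$$\mathbb E\sum_{p\in V_j}(\phi(p)-1)^2\le(2^c+2)\delta k.$$

For $i\ne j$, summing over the sets $B$ that contain both $i$ and $j$ gives

$$\mathbb E\sum_{p\in V_i,\;p'\in V_j}\phi(p,p')^2\le2^c\delta k.$$

Take $\gamma\le\varepsilon$ from Theorem 6. Delete every transversal that contains a patient with $\phi(p)>1+\gamma$ or a pair with $\phi(p,p')>\gamma$. Such a patient satisfies $\phi(p)\le2(\phi(p)-1)^2/\gamma^2$, and such a pair satisfies $\phi(p,p')\le\phi(p,p')^2/\gamma$. The expected deleted weight is therefore at most

$$\big(2c(2^c+2)+c^22^c\big)\,\delta k/\gamma^2.$$

Choose $\delta\le\varepsilon$ so that this is at most $\varepsilon k$. After division by $1+\gamma$, the remaining positive weights satisfy Theorem 6. The resulting matching has expected size at least $(1-\varepsilon)(1-2\varepsilon)k/(1+\varepsilon)\ge(1-4\varepsilon)k$ when $\varepsilon\le1/4$. For larger $\varepsilon$ there is nothing to prove. □

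The next two lemmas concern a sequence of instances that satisfy A1, A2, and A4, with $n,S\to\infty$. There are then finitely many types, say $J$. We treat two cases, each with its own error scale $\omega$.

*Case 1.* The laws have finite support. Fix $\bar D>0$ that bounds $D(\pi\|\nu)$ for every type and every $\pi\ll\nu$. Assume that $\min(\beta,\bar D)\to\bar\beta>0$, and set $\omega=1$.

*Case 2.* Assume that $\beta\to0$, and set $\omega=\sqrt\beta$.

**Lemma 9.** *In either case, the following statements hold for each type.*

*(a) If a sequence of distributions satisfies $D(\pi_B\|\nu_B)\le(|B|-1)\beta+O(1/S)$ for all $B\ne\emptyset$, then $\mathbb E_\pi q\ge z_\beta-o(\omega)$.*

*(b) For each $\varepsilon>0$ there are a $\gamma>0$ and a sequence of distributions $\pi$ such that, eventually,*

$$D(\pi_B\|\nu_B)\le(1-\gamma)(|B|-1)\beta\quad\forall B\ne\emptyset,\qquad\mathbb E_\pi q\le z_\beta+\varepsilon\omega.$$

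*Their marginal densities $r_B=d\pi_B/d\nu_B$ satisfy $\operatorname{Var}_\pi\log r_B=O(\beta)$, and $\operatorname{Var}_\pi q=O(1)$.*

*(c) In Case 2, the expansion (7) holds.*

*Proof. Case 1.* As a function of $\beta$, the value $z_\beta$ is finite and convex, and it is constant for $\beta\ge\bar D$. Hence $z_\beta\to z_{\bar\beta}$. The distributions $\pi\ll\nu$ form a compact simplex on which all the divergences are continuous. Every limit point of a sequence in (a) is therefore feasible for $z_{\bar\beta}$, which proves (a).

For (b), let $\pi^*$ attain $z_{\bar\beta}$, and take $\pi=(1-2\gamma)\pi^*+2\gamma\nu$ with $\gamma$ small. Convexity bounds its divergences by $(1-2\gamma)(|B|-1)\bar\beta$, and $\liminf\beta\ge\bar\beta$. Its cost exceeds $z_{\bar\beta}$ by $O(\gamma)$. The variances are fixed constants, and $\beta$ is bounded away from zero.

*Case 2.* Put $\zeta=z_0-\kappa\sqrt\beta$. We prove (a) and (b) with $\zeta$ in place of $z_\beta$. Applying the first to nearly optimal solutions of (3), and using the second to obtain feasible solutions, gives $z_\beta=\zeta+o(\sqrt\beta)$. All three statements then follow.

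Omit the sets with $\sigma_A=0$, and let $g_A=-q_A/\sigma_A$. These functions are orthonormal and have mean zero. By (2), A4, and Jensen's inequality, they have finite moment generating functions near zero.

For (a), let $v_A=\mathbb E_\pi g_A/\sqrt\beta$, and note that $1/S=o(\beta)$. Fix real numbers $\xi_A$ and a set $B\ne\emptyset$. Apply (9) to $\pi_B$, $\nu_B$, and $\sqrt\beta\sum_{A\subseteq B}\xi_Ag_A$. Expanding the logarithm to second order and dividing by $\beta$ gives

$$\sum_{A\subseteq B}\xi_Av_A\le|B|-1+\frac12\sum_{A\subseteq B}\xi_A^2+o(1).$$

Taking signed unit vectors for $\xi$ shows that $v$ is bounded. If $v^*$ is a limit point, then taking $\xi=v^*$ along the corresponding subsequence gives

$$\frac12\sum_{A\subseteq B}(v_A^*)^2\le|B|-1.$$

Singleton sets $B$ force $v_A^*=0$ for $|A|\le1$. Thus $y_A=(v^*_A)^2/2$ is feasible in (6), and $\sum_A\sigma_Av^*_A\le\kappa$. Since $(z_0-\mathbb E_\pi q)/\sqrt\beta=\sum_A\sigma_Av_A$, statement (a) follows.

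For (b), let $y$ attain (6), and put $h^*=\sum_{|A|\ge2}\sqrt{2y_A}\,g_A$. For any function $h$, write $h^B=\mathbb E_\nu[h\mid u,x_B]$. Then

$$\mathbb E_\nu[h^*q]=-\kappa,\qquad\mathbb E_\nu\big[((h^*)^B)^2\big]\le2(|B|-1)\quad\forall B\neq\emptyset.$$

The orthogonal projection $h\mapsto h-h^\emptyset-\sum_j(h^{\{j\}}-h^\emptyset)$ fixes $h^*$ and maps bounded functions to bounded functions. Choose $\gamma$ small, truncate $(1-2\gamma)h^*$ at a high level, and apply this projection. We obtain a bounded function $h$ with

$$h^{\{j\}}=0\ \ \forall j,\qquad\mathbb E_\nu[(h^B)^2]\le2(1-2\gamma)(|B|-1)\ \ \forall B\neq\emptyset,\qquad\mathbb E_\nu[hq]\le-\kappa+\varepsilon.$$

For small $\beta$, let $\pi$ have density $1+\sqrt\beta\,h$ with respect to $\nu$. Then $r_B=1+\sqrt\beta\,h^B$. The singleton divergences vanish, and

$$D(\pi_B\|\nu_B)=\tfrac12\beta\,\mathbb E_\nu[(h^B)^2]+O(\beta^{3/2}),\qquad\mathbb E_\pi q=z_0+\sqrt\beta\,\mathbb E_\nu[hq].$$

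Finally, $|\log r_B|=O(\sqrt\beta)$ and $\mathbb E_\pi q^2\le2\,\mathbb E_\nu q^2$. This proves (b). □

Define the two errors

$$\eta_1=\mathbb E\max_X\big(Z_\beta(X)-\hat Z(X)\big)^+,\qquad\eta_2=\mathbb E\big(\hat Z^*-Z^*_\beta\big)^+.$$

**Lemma 10.** *In either case, $\eta_1+\eta_2=o(\omega)$.*

*Proof.* Let $R=\max_G|\hat q(G)-z_\beta(G)|$, where the maximum is over all caseloads. We first show that $\mathbb ER^2=O(\omega^2)$. In Case 1, $R$ is bounded. In Case 2, Bernstein's inequality [20] gives a constant $c_0>0$ such that

$$\Pr\{|\hat q(G)-z_0(G)|>y\}\le2\exp\big(-c_0S\min(y^2,y)\big)\quad\forall y>0.$$

There are $O(n^c)$ caseloads. Take a union bound for $y\ge C\sqrt\beta$, with $C$ a large constant, and integrate. The result is $\mathbb E\max_G|\hat q(G)-z_0(G)|^2=O(\beta)$. Lemma 9(c) then gives the claim.

By the Cauchy–Schwarz inequality, every random family $\mathcal E$ of at most $n$ caseloads satisfies

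$$\mathbb E\big[R\,|\mathcal E|/n\big]\le O(\omega)\sqrt{\mathbb E|\mathcal E|/n}.\tag{10}$$

Fix $\varepsilon\in(0,1)$. The constant in (10) does not depend on $\varepsilon$.

*Bound on $\eta_1$.* Let $X$ attain the maximum in $\eta_1$. For one type, let $\mathcal F$ consist of the caseloads of $X$ that have this type and satisfy $\hat q(G)<z_\beta(G)$. Write $\mathbb E|\mathcal F|=wn$, and consider

$$\frac1n\,\mathbb E\sum_{G\in\mathcal F}\big(z_\beta(G)-\hat q(G)\big).$$

If $w\le\varepsilon$, this is at most $\sqrt\varepsilon\,O(\omega)$ by (10). If $w>\varepsilon$, Lemma 7 shows that it equals $w(z_\beta-\mathbb E_\pi q)$, which is at most $o(\omega)$ by Lemma 9(a). Summing over the types gives $\eta_1\le J\sqrt\varepsilon\,O(\omega)+o(\omega)$.

*Bound on $\eta_2$.* Fix an assignment that attains $Z^*_\beta$. It does not depend on the sample. We regroup its patients separately within each type.

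Suppose a type occurs $k\ge\varepsilon n$ times. Let $V_j$ be the set of patients in position $j$ of those $k$ caseloads. Take $\pi$ and $\gamma$ from Lemma 9(b), and put $\Lambda=\pi^{\otimes S}$. Then $L_{\{j\}}=1$ for every $j$. Let $\Gamma$ be the set of arrays on which

$$\hat q\le z_\beta+2\varepsilon\omega,\qquad\log L_B\le(1-\gamma/2)(|B|-1)\log n\quad\text{for all }|B|\ge2.$$

Under $\Lambda$, the variable $\hat q$ has mean at most $z_\beta+\varepsilon\omega$ and variance $O(1/S)=o(\omega^2)$. The variable $\log L_B$ is a sum of $S$ independent copies of $\log r_B$. Its mean is at most $(1-\gamma)(|B|-1)\log n$, and its variance is $O(S\beta)=O(\log n)$. Chebyshev's inequality therefore gives $\Lambda(\Gamma)\to1$.

Since $k\ge\varepsilon n$, we also have $L_B/k^{|B|-1}\to0$ uniformly on $\Gamma$ for $|B|\ge2$. So Lemma 8 eventually applies. Take a maximum family of disjoint transversals with arrays in $\Gamma$, and split the remaining patients into arbitrary transversals. Give these $k$ caseloads to the same $k$ nurses as before. Leave the types that occur fewer than $\varepsilon n$ times unchanged.

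The number of caseloads of each type is preserved. The new assignment $X'$ is therefore feasible, and $Z_\beta(X')=Z_\beta^*$. Let $\mathcal E$ consist of its arbitrary and unchanged caseloads. Then $\mathbb E|\mathcal E|\le4J\varepsilon n$, and

$$\hat Z^*-Z^*_\beta\le\hat Z(X')-Z_\beta(X')\le2\varepsilon\omega+R\,|\mathcal E|/n.$$

By (10), $\eta_2\le2\varepsilon\omega+\sqrt{J\varepsilon}\,O(\omega)$. Since $\varepsilon$ was arbitrary, both errors are $o(\omega)$. □

For every assignment $X$,

$$Z_\beta(X)-Z_\beta^*=\big(Z_\beta(X)-\hat Z(X)\big)+\big(\hat Z(X)-\hat Z^*\big)+\big(\hat Z^*-Z^*_\beta\big).$$

Also, $Z^*_\beta-\hat Z^*\le Z_\beta(\hat X)-\hat Z(\hat X)$. Hence (4) and (5) always hold with $\eta_1+\eta_2$ in place of $\varepsilon$.

**Proof of Theorem 2.** The hypotheses imply $S\to\infty$, so Case 2 applies. The theorem follows from Lemmas 9(c) and 10. □

**Proof of Theorem 1.** It suffices to show that $\eta_1+\eta_2\to0$ along every sequence of instances with $n,S\to\infty$. Suppose first that the laws have finite support and come from a fixed finite list. Every subsequence then has a further subsequence in Case 1 or Case 2, and Lemma 10 gives the claim.

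For the general case, fix $\varepsilon>0$. Every distribution with second moment at most $M$ is within $W_1$-distance $\varepsilon$ of a member of one finite list of finitely supported distributions. Such a list is obtained by truncating, rounding the values to a grid, and rounding the probabilities.

For each patient and ward state, choose such an approximation and a coupling with $\mathbb E[|x_p-x'_p|\mid u]\le\varepsilon$. Use these couplings independently across patients and scenarios. The resulting primed instance is of the kind already treated, and (2) gives

$$\mathbb E\max_X|\hat Z(X)-\hat Z'(X)|\le\alpha c\varepsilon.$$

Now let $\pi$ be feasible in (3). Pass each $x_j$ independently through the kernel that produces $x'_j$ from $(u,x_j)$. This operation maps $\nu_B$ to $\nu'_B$ and increases no divergence, so its output is feasible for the primed problem. Because $\pi_{\{j\}}=\nu_{\{j\}}$, the cost changes by at most $\alpha c\varepsilon$. The same argument works in reverse. Thus

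$$|z_\beta(G)-z'_\beta(G)|\le\alpha c\varepsilon\quad\text{for all }G\text{ and }\beta.$$

It follows that $\eta_i\le\eta_i'+2\alpha c\varepsilon$ for $i=1,2$. Hence $\limsup(\eta_1+\eta_2)\le4\alpha c\varepsilon$, and $\varepsilon$ was arbitrary. □

**Proof of Proposition 3.** (a) Suppose $\pi$ satisfies the singleton constraints and the constraint for $[c]$. Averaging it over all permutations of the patients preserves these constraints and the cost. We may therefore assume that $\pi$ is exchangeable, and we follow the argument of Han [7].

Let $D_b=D(\pi_{[b]}\|\nu_{[b]})$. Then $D_1=0$, and $D_b-D_{b-1}$ is the conditional mutual information $I(x_b;x_1,\dots,x_{b-1}\mid u)$. By exchangeability, these increments are nondecreasing in $b$. Hence $D_b\le(b-1)D_c/(c-1)\le(b-1)\beta$.

(b) The constraint for $[c]$ and the Cauchy–Schwarz inequality give $\kappa\le\sigma\sqrt{2(c-1)}$. If $\sigma>0$, equality holds at $y_A=(c-1)\sigma_A^2/\sigma^2$. This point is feasible because $\sigma_A$ depends only on $|A|$, and

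$$\binom bi\Big/\binom ci\le\frac{b(b-1)}{c(c-1)}\le\frac{b-1}{c-1}\qquad\text{for }2\le i\le b\le c.$$

(c) Let $\Lambda$ be the distribution of the array of a uniformly chosen caseload of $\hat X$, with its patients in uniformly random order. Given the sample, the patient in any one position is uniform on the $cn$ patients. Each tuple therefore occupies the positions $B$ with conditional probability at most $1/(cn)$. This gives $\Lambda_B\le(cn)^{|B|-1}\nu_B^{\otimes S}$. As in Lemma 7, the averaged marginal $\pi$ is feasible for $z_{\log(cn)/S}$, and $\mathbb E\hat Z^*=\mathbb E_\pi q$. □

**Proof of Proposition 5.** By Proposition 3(b), it suffices to study $\sigma/z_0$. The care amounts are nonconstant, so $z_0>0$.

(a) The penalty is a sum of $T$ independent copies of the one-period penalty. Both $z_0$ and every $\sigma_A^2$ are therefore multiplied by $T$.

(b) Let $e_t$ be the nurse's total care arising in period $t$. It has mean $m$ and some variance $v>0$. We claim that

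$$q=\max_{1\le s\le T+1}\sum_{t=s}^T(e_t-m).$$

Care arising from period $s$ onward must be done in those periods, which gives the lower bound. For the upper bound, work up to capacity in each period and clear the remainder in the last one. The backlog recursion $W_t=(W_{t-1}+e_t-m)^+$, with $W_0=0$, shows that the excess $W_T$ equals the stated maximum.

Let $q'$ be the penalty of a second caseload that shares exactly one patient with the first. Then $\operatorname{Cov}(q,q')=\sigma_{\{1\}}^2$, so

$$\sigma^2=\operatorname{Var}q-c\operatorname{Cov}(q,q').$$

By Donsker's theorem, $(q,q')/\sqrt{vT}$ converges in distribution to $(F,F')$. These are the maxima over $[0,1]$ of two standard Brownian motions with correlation $1/c$. Doob's inequality bounds the fourth moments uniformly in $T$, so all moments of order at most two converge. In particular, $z_0/\sqrt{vT}\to\sqrt{2/\pi}$.

Let $F_i$ be the component of $F$ in the $i$th Wiener chaos. Mehler's formula [9] gives $\operatorname{Cov}(F,F')=\sum_{i\ge1}c^{-i}\,\mathbb EF_i^2$. Consequently,

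$$\frac{\sigma^2}{vT}\to\sum_{i\ge2}(1-c^{1-i})\,\mathbb EF_i^2.$$

If this sum were zero, $F$ would be Gaussian. That is impossible, because $F$ is nonnegative and nonconstant. Hence $\sigma/z_0$ has a positive limit. □
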